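\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\CN}{\overline{\mathcal{N}}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\step}[2]{\par\medskip\noindent\textbf{Step #1}: #2\par\smallskip}

\title{Nonlinear Approximation via Two Hidden Layers\\ of Prescribed Widths}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Given two widths $N_1$ and $N_2$, a ReLU feed-forward neural network (FNN) with two hidden
layers approximates a function by $N_2$ neurons built over a common layer of $N_1$ neurons.
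Shen, Yang, and Zhang proved that three hidden layers of width $\OO(N)$ approximate H\"older
continuous functions of order $\alpha\in(0,1]$ on $[0,1]^d$ with $L^1$ error
$\OO(N^{-2\alpha/d})$. We determine the exact order for two hidden layers whose widths are
prescribed separately. For every $d\ge2$, $p\in[1,\infty]$, and fixed $\varepsilon>0$, the
worst-case $L^p$ error is of order
\[
(N_1N_2\ln N_2)^{-\alpha/d}
\qquad\text{whenever}\qquad
\max\{d,N_2^{\varepsilon}\}\le N_1\le \exp\big(N_2^{1/(13d)}\big).
\]

In particular, the first layer may be far too narrow to resolve the scale of the
approximation. This already happens for equal widths $N$ in the plane, where the exact order
is $(N^2\ln N)^{-\alpha/2}$. The proof in this regime rests on a lower bound for the
probability that random half-spaces form an optimal uniform approximant. Finally, for $d\ge2$
we obtain the exact order for every architecture of fixed depth at least two whose widths are
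polynomially related.
\end{abstract}

\noindent\textbf{Key words.} ReLU Neural Networks, Nonlinear Approximation, Two Hidden Layers,
H\"older Continuity, Uniform Approximation, Discrepancy.

\section{Introduction}

Nonlinear approximation \cite{DeVore} represents a target function by a few terms selected
from a large dictionary. Shen, Yang, and Zhang \cite{SYZ19} studied dictionaries of
compositions, implemented by ReLU FNNs. For a function on $[0,1]^d$ that is H\"older
continuous of order $\alpha$ with constant $1$, their main theorem gives the $L^1$ errors
\begin{equation}\label{eq:source}
\begin{cases}
2N^{-2\alpha} & \text{with widths } [2N,\,2N+1], \text{ if } d=1,\\
2(2\sqrt d)^\alpha N^{-2\alpha/d} & \text{with widths }
[2d\lfloor N^{2/d}\rfloor,\,2N+2,\,2N+3], \text{ if } d\ge2.
\end{cases}
\end{equation}
The first line has the optimal order, since such a network has only $\OO(N^2)$ linear pieces.
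This paper concerns the second line.

\subsection{Problem Statement}

Let $\NN(N_1,\dots,N_L)$ be the set of real functions on $[0,1]^d$ computed by ReLU FNNs with
hidden layers of widths $N_1,\dots,N_L$ and an affine output. For $\alpha\in(0,1]$, let
$\mathcal H^\alpha$ consist of the functions with $|f(x)-f(x')|\le\|x-x'\|_2^\alpha$. We seek
the order of
\[
\Err_p(N_1,\dots,N_L)=\sup_{f\in\mathcal H^\alpha}\ \inf_{\phi\in\NN(N_1,\dots,N_L)}
\|f-\phi\|_{L^p([0,1]^d)}
\]
as a function of all the widths. The architecture is part of the data, so a construction may
not move neurons from one layer to another. The principal case is $L=2$.

\subsection{Related work and contribution}

The strongest earlier bounds that we know concern deeper networks. In \cite{SYZ22}, the rate
in \eqref{eq:source} was improved to the optimal $(N^2\ln N)^{-\alpha/d}$ with width $\OO(N)$,
using $29$ hidden layers for $p<\infty$ and $29+2d$ for $p=\infty$. Nagler \cite{Nagler}
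extended this rate to all orders of smoothness with bounded parameters, at a sufficiently large
constant depth. Sobolev and Besov classes are treated in \cite{Siegel23,Yang}, and \cite{Yang}
asks for the least depth at which such rates hold. Two hidden layers can interpolate on the
order of $N_1N_2$ samples \cite{YSJ}, but this gives no control between the samples.

First, we prove for all $d\ge2$ and $p\in[1,\infty]$ that
\begin{equation}\label{eq:law}
\Err_p(N_1,N_2)\asymp (N_1N_2\ln N_2)^{-\alpha/d}
\qquad\text{if}\quad \max\{d,N_2^\varepsilon\}\le N_1\le\exp\big(N_2^{1/(13d)}\big).
\end{equation}
At $N_1=N_2$, this removes a layer from \eqref{eq:source}, gains the logarithm, and replaces
$L^1$ by $L^\infty$. Away from the diagonal, it gives the exact rate of exchange between the
two widths. The logarithm is that of the second width, and it can be much smaller than the
logarithm of the number of weights.

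Second, \eqref{eq:law} holds when the first layer cannot resolve the relevant grid. The error
corresponds to a mesh $1/n$ with $n^d=N_1N_2\ln N_2$. The constructions in
\cite{SYZ19,SYZ22,Nagler} begin by finding the grid cube that contains the input, which takes
on the order of $n$ neurons in a single layer. For $d=2$ and $N_1=N_2=N$, we have
$n=N\sqrt{\ln N}\gg N_1$. For $N_1=N_2^\varepsilon$ with small $\varepsilon$, the shortfall is
a power of $n$ in every dimension. The second layer must then create the fine scale by itself,
and each of its neurons must be useful in many cubes at once.

The technique is as follows. We show that $R$ random half-spaces approximate a given Lipschitz
function at the rate $R^{-1/d}$ with probability at least $e^{-CR}$. Good approximants are
therefore so plentiful that many cubes can agree on the same half-spaces and share neurons. For
wide first layers, we also construct one set of neurons that interpolates stably on every
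translate of a grid.

Several ideas come from earlier work. Gaining a logarithm by reusing short patterns goes back
to Lupanov \cite{Lupanov} and, for ReLU approximation, to Yarotsky \cite{Yarotsky}. Our block
systems are marked versions of the blocky matrices studied in \cite{PR,AY}. Difference
quotients of neurons were used in \cite{BELM}. Lemma~\ref{lem:ball} adapts the entropy method
and the halving argument of discrepancy theory \cite{Spencer,Mat95,Mat99}, keeping track of
probabilities; see \cite{SV} for a related result on random samples. Discrepancy and the Radon
transform were applied to shallow networks in \cite{SiegelZ,MSX}. The selection rule in
Lemma~\ref{lem:blocks} is a variant of those in channel simulation \cite{HJMR,LEG}.
Lemma~\ref{lem:interp} is related to the fixed ridge spaces of \cite{Petrushev} and the
pseudopolar grid of \cite{ACDIS}. The lower bound combines the counting method of \cite{BHLM}
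with the averaging argument of \cite{Siegel23}.

\subsection{Organization}

Section~\ref{sec:pre} fixes the notation and proves the lemmas. Section~\ref{sec:main} gives
the upper bound, the lower bound, and a comparison of architectures. Section~\ref{sec:con}
states what remains open.

\section{Preliminaries}\label{sec:pre}

\subsection{Notations}

\begin{itemize}
\item The dimension $d\ge2$ is fixed. Positive constants $C,c$ depend only on $d$ unless stated
otherwise. Numbered constants keep their values.

\item $I_k=\{0,\dots,k-1\}$, $\sigma(t)=\max\{t,0\}$, $H(t)=\mathbf 1_{\{t>0\}}$, and
$\mathrm e(t)=\exp(2\pi\mathrm it)$. The fractional part of $t$ is $\{t\}$. A \emph{neuron} is
$\sigma$ composed with an affine function. A \emph{cell} is a cube $z+(0,1)^d$ with $z\in\Z^d$.

\item $\CN(A,B)$ is the closure of $\NN(\lfloor A\rfloor,\lfloor B\rfloor)$ in $C([0,1]^d)$.
Widths add under linear combinations.

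\item $\Lip(g)$ is the Lipschitz constant, $\|g\|_{\Lip}=\max\{\|g\|_\infty,\Lip(g)\}$, and
$\omega_g$ is the modulus of continuity. We extend functions from $[0,1]^d$ to $\R^d$ by the
nearest-point projection, which preserves $\|g\|_\infty$ and $\Lip(g)$.

\item Fix a real Schwartz function $\kappa$ whose Fourier transform is $1$ on $[-1,1]^d$ and
$0$ outside $[-2,2]^d$. Put $S_ng=g*(n^d\kappa(n\,\cdot))$. Then $S_{2n}S_n=S_n$,
$\|g-S_ng\|_\infty\le C\Lip(g)/n$, and $\Lip(S_ng)\le C\Lip(g)$.

\item $\Lambda$ is the set of affine functions $\lambda(u)=\theta\cdot u-b$ with
$\|\theta\|_2=1$ and $|b|\le2\sqrt d$. The uniform distribution of $(\theta,b)$ is $\mu_0$.
\end{itemize}

\subsection{Lemmas}

The first two lemmas are used throughout. Lemmas~\ref{lem:interp}--\ref{lem:coarse} treat the
scales that the first layer can resolve. Lemmas~\ref{lem:ball}--\ref{lem:fine} treat the finer
scales.

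For a continuous, $2$-periodic, piecewise linear function $T$, put
\[
\chi(u)=\sum_{\epsilon\in\{-1,1\}^d}\epsilon_1\cdots\epsilon_d\,T(\epsilon\cdot u).
\]
This function is odd and $2$-periodic in each variable, so it vanishes whenever some $u_i$ is
an integer. We fix two functions of this form.

For $T(t)=\exp(\pi\mathrm it)$, the sum is $\prod_i2\mathrm i\sin(\pi u_i)$, whose integral
over $[0,1]^d$ is nonzero. Approximating the real or imaginary part of this $T$ and
normalizing, we get $\chi_0$ with $\int_{[0,1]^d}\chi_0=1$. The function
$\Phi=\chi_0\mathbf 1_{[0,1]^d}$ is continuous and piecewise linear on $\R^d$.

Next, choose $T$ on $[-1,1]$ with $T(t)=1$ for $|t-\frac12|\le\frac1{4d}$ and $T(t)=0$ for
$|t-\frac12|\ge\frac1{2d}$. The resulting function $\chi_1$ equals $1$ on
$U=\{u:\max_i|u_i-\frac1{2d}|<\frac1{4d^2}\}$, where only $\epsilon=(1,\dots,1)$ contributes.

\begin{lemma}\label{lem:gate}
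Let $\chi\in\{\chi_0,\chi_1\}$, $n\ge1$, $w\in\R^d$, and $y=nx-w$. Let $V$ be spanned by the
constants and $A\ge0$ neurons. Call $t(y)=\psi(y)+\sum_ih_i(y_i)$ \emph{admissible} if
$\psi\in V$ and each $h_i$ is affine between consecutive integers, with jumps allowed. For
admissible $t_1,\dots,t_J$, real $c_j$, and $\delta>0$, the function
\[
x\mapsto\sum_{j=1}^Jc_j\,\frac{\sigma(t_j(y)+\delta\chi(y))-\sigma(t_j(y))}{\delta}
\]
belongs to $\CN(A+Cn,2J)$. The $j$-th quotient lies between $0$ and $\chi(y)$, and it equals
$\chi(y)H(t_j(y))$ if $|t_j(y)|>\delta\|\chi\|_\infty$.
\end{lemma}

\begin{proof}
The quotient is $\chi\int_0^1H(t_j+s\delta\chi)\,ds$, which proves the last sentence. Make
every $h_i$ continuous by linear interpolation on the intervals $[l-\eta,l+\eta]$, $l\in\Z$.
For $x\in[0,1]^d$, all the modified functions and $\chi$ are affine combinations of the same
$Cn$ neurons. So the modified sum is a network of the stated widths. It differs from the
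original sum only where some $y_i$ is within $\eta$ of an integer. There $|\chi|\le C\eta$, so
both sums are at most $C\eta\sum_j|c_j|$ in absolute value. Let $\eta\to0$.
\end{proof}

Let $\mathsf A$, $\mathsf G$, $\mathsf L$ be finite sets of \emph{rows}, \emph{groups}, and
\emph{labels}. A \emph{round} is a subset of $\mathsf A\times\mathsf G\times\mathsf L$ in which
each row occurs at most once and triples with the same group have the same label.

\begin{lemma}\label{lem:rounds}
Let $\mathcal R(a,j)\subseteq\mathsf L$ be random sets. Suppose that the families
$(\mathcal R(a,j))_{a\in\mathsf A}$, $j\in\mathsf G$, are independent, and that
$\sum_j\E|\mathcal R(a,j)|\le D$ for every $a$. Then $\{(a,j,l):l\in\mathcal R(a,j)\}$ can be
partitioned into $J$ rounds, where $\E J\le2D+|\mathsf L|\ln|\mathsf A|$.
\end{lemma}

\begin{proof}
Identify $\mathsf L$ with a cyclic group and draw independent uniform shifts $\rho_j$. Put
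$(a,j,l)$ into the bin $l+\rho_j$. Within a bin, the group determines the label. If row $a$ has
$X_a$ triples in a given bin, that bin therefore splits into $\max_aX_a$ rounds. Each $X_a$ is
a sum of independent Bernoulli variables, and $\E X_a\le D/|\mathsf L|$. Hence
\[
\E\max_aX_a\le\ln\sum_a\E\exp(X_a)\le\ln|\mathsf A|+2D/|\mathsf L|.
\]
Sum over the bins.
\end{proof}

The point of the next lemma is that the space does not depend on the shift $v$.

\begin{lemma}\label{lem:interp}
For each integer $K\ge1$, there is a space $V$ on $[0,K]^d$, spanned by the constants and at
most $CK^d$ neurons, with the following property. For every $v\in[0,1]^d$ and all numbers
$b_a\in[0,1]$, $a\in I_K^d$, some $\psi\in V$ satisfies $|\psi(a+v)|=b_a$ for all $a$ and
$\Lip(\psi)\le C\sqrt{\ln(2K)}$.
\end{lemma}

\begin{proof}
Put $r=d-1$ and $M=M_0K$, where $M_0$ is a large integer depending on $d$.

\step{1}{Choose the directions.}
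Let
\[
\mathcal B=\big\{\big(\{j/M\},\{j/M^2\},\dots,\{j/M^r\}\big):j\in I_{M^r}\big\}.
\]
Expanding $j$ in base $M$ shows that each half-open grid cube of side $1/M$ in $[0,1)^r$
contains exactly one $\beta\in\mathcal B$. Also, $\beta_i\equiv M\beta_{i+1}\pmod1$.

For real $|\xi|\ge1$, a cube of side $1/M$ in $\R^r/\Z^r$ contains $\xi\beta$ for at most
$C|\xi|$ points $\beta\in\mathcal B$. Indeed, this condition confines each $\beta_i$ to a family
of intervals of length $1/(M|\xi|)$ and spacing $1/|\xi|$. There are at most $|\xi|+2$ choices
for the interval containing $\beta_r$. Once the interval of $\beta_{i+1}$ is chosen, $\beta_i$
lies in an arc of length $1/|\xi|$ modulo $1$, which leaves at most $6$ choices for its
interval. Once all intervals are chosen, at most $2^r$ points remain.

Let $P$ be a trigonometric polynomial on $\R^r/\Z^r$ of degree at most $K$ in each variable.
Write $P^*(t)=\sup_{\|t'-t\|_\infty\le1/K}|P(t')|$. Convolution with a Schwartz kernel of scale
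$1/K$ reproduces $P$, so Young's inequality gives $\|P^*\|_2\le C\|P\|_2$ and
$\|(\nabla P)^*\|_2\le CK\|P\|_2$. We claim that
\begin{equation}\label{eq:sample}
M^{-r}\sum_{\beta}|P(\xi\beta)|^2\le C|\xi|\,\|P\|_2^2\quad(|\xi|\ge1),\qquad
M^{-r}\sum_{\beta}|P(\xi\beta)|^2\ge c\|P\|_2^2\quad(1\le\xi\le2).
\end{equation}
The first bound follows from the count above and the bound on $P^*$. For the second, let
$\beta(t)$ be the point of $\mathcal B$ in the grid cube of $t$. Then
$|P(\xi t)-P(\xi\beta(t))|\le CM^{-1}(\nabla P)^*(\xi t)$. In $L^2([0,1]^r)$, the right side has
norm at most $C\|P\|_2/M_0$, while $P(\xi\,\cdot)$ has norm at least $2^{-r/2}\|P\|_2$. Fix
$M_0$ large enough.

\step{2}{Interpolate.}
Let $\Pi$ be piecewise linear interpolation at the nodes $D^{-1}\Z$, for an integer $D\ge4$. By
Poisson summation,
\[
\Pi[\mathrm e(\xi\,\cdot)](t)=\sum_{l\in\Z}w_l(\xi)\,\mathrm e((\xi+Dl)t),\qquad
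w_l(\xi)=\frac{\sin^2(\pi\xi/D)}{\pi^2(\xi/D+l)^2}.
\]
For $\xi\in[1,2]$, we have $w_0\ge4/\pi^2$ and $w_l\le16(Dl)^{-2}$ if $l\ne0$. For
$\varphi=(\varphi_\beta)\in L^2([1,2];\mathbb C^{\mathcal B})$, define
\[
g_\beta(t)=\int_1^2\varphi_\beta(\xi)\,\mathrm e(\xi t)\,d\xi,\qquad
\psi_\varphi(x)=M^{-r/2}\sum_\beta(\Pi g_\beta)\big((1,\beta)\cdot x\big).
\]
On $[0,K]^d$, the real part of $\psi_\varphi$ lies in the span $V$ of the constants and the
neurons $\sigma((1,\beta)\cdot x-j/D)$, where $\beta\in\mathcal B$ and $j\in I_{dDK}$.

The expansion of $\Pi$ splits the operator $\mathcal T\varphi=(\psi_\varphi(a+v))_a$ into
$\sum_l\mathcal T_l$. For a vector $b=(b_a)$, put
$\hat b(\zeta)=\sum_ab_a\mathrm e(-a\cdot\zeta)$. Since $Dl$ is an integer,
\[
\|\mathcal T_l^*b\|^2=\int_1^2w_l(\xi)^2\,M^{-r}\sum_\beta
\big|\hat b\big(\xi,(\xi+Dl)\beta\big)\big|^2\,d\xi .
\]
By \eqref{eq:sample} and Parseval's identity, $\|\mathcal T_0^*b\|\ge c\|b\|_2$ and
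$\|\mathcal T_l^*b\|\le C|Dl|^{-3/2}\|b\|_2$ for $l\neq0$, with constants independent of $D$.
Fix $D=D(d)$ so large that $\|\mathcal T^*b\|\ge\frac c2\|b\|_2$. Then $\mathcal T$ has a linear
right inverse $b\mapsto\varphi(b)$ of norm at most $C$. For real $b$, the function
$\psi=\operatorname{Re}\psi_{\varphi(b)}$ interpolates $b$.

\step{3}{Choose the signs.}
We have $|(\Pi g_\beta)'|\le4\pi\|\varphi_\beta\|_2$, so
$|\partial_i\psi_\varphi|\le4\pi\|\varphi\|$ by Cauchy--Schwarz. The hyperplanes of the neurons
cut $[0,K]^d$ into at most $(2K)^C$ regions. On each region, $\partial_i\psi$ is a linear
functional of $b$ of Euclidean norm at most $C$. Multiply the given $b_a$ by independent random
signs. By Hoeffding's inequality and a union bound, all these functionals are at most
$C\sqrt{\ln(2K)}$ in absolute value with positive probability.
\end{proof}

\begin{lemma}\label{lem:bumps}
There is $C_1$ such that, for $n\ge1$, $Q\ge C_1(\ln 2n)^6$, $w\in\R^d$, and
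$Z\subseteq\Z^d$,
\begin{equation}\label{eq:bumps}
\sum_{z\in Z}\Phi(nx-w-2z)\in\CN\big(C(n+(n/Q)^d),\ CQ^d/\ln Q\big).
\end{equation}
\end{lemma}

\begin{proof}
We may take $Q$ to be a large integer. After translating $w$ by an element of $2\Z^d$, we have
$y=nx-w\in[0,2QK]^d$ with $K=\lceil(n+2)/(2Q)\rceil\le n$. Write the relevant indices as
$z=Qa+\rho$, with $a\in I_K^d$ and $\rho\in I_Q^d$. Let $V$ be the space of
Lemma~\ref{lem:interp} in the variable $y/(2Q)$. Put $q=\lfloor Q^{1/3}\rfloor$ and
$t=\lfloor\frac16\log_2Q\rfloor$, and note that $\ln(2K)\le Q^{1/6}$.

\step{1}{Partition $Z$.}
Divide $I_Q^d$ into at most $2Q^d/(qt)$ segments, each consisting of at most $qt$ consecutive
points in the direction $\mathbf e_1$. Fix a segment with first point $\rho^0$. Its points have
the form
\[
\rho(j,l)=\rho^0+((j-1)t+l)\mathbf e_1,\qquad 1\le j\le q,\quad l\in I_t.
\]
Give row $a$ and group $j$ a single label: the set of $l\in I_t$ such that $\rho(j,l)$ is in
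the segment and $Qa+\rho(j,l)\in Z$. By Lemma~\ref{lem:rounds}, these triples split into at
most $2q+2^td\ln K\le Cq$ rounds. Over all segments there are at most $CQ^d/\ln Q$ rounds, and
they partition the relevant part of $Z$.

\step{2}{Implement a round.}
Let $j_a$ be the group paired with row $a$ in the round, and let $P_j$ be the label of group
$j$. Put $j_a=0$ for absent rows and $P_j=\emptyset$ for absent groups.
Lemma~\ref{lem:interp}, with $v=\rho^0/Q$ and the data scaled by $q$, gives $\psi\in V$ with
$|\psi|=j_a$ at $y=2(Qa+\rho^0)$. On the cells $2(Qa+\rho)+(0,1)^d$ with $\rho$ in the segment,
$\psi$ differs from its value at that point by at most
\[
Cq\sqrt{\ln(2K)}\cdot qt/Q\le CtQ^{-1/4}\le\tfrac14 .
\]

Define $h(y)=\sum_ih_i(y_i)$ as follows. On $(2z_1,2z_1+1)$, let $h_1=j$ if
$z_1\equiv\rho(j,l)_1\pmod Q$ with $l\in P_j$. For $i\ge2$, let $h_i=0$ on $(2z_i,2z_i+1)$ if
$z_i\equiv\rho^0_i\pmod Q$. Everywhere else, let each $h_i$ equal $1+\|\psi\|_\infty$. Then
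\[
\sum_{\pm}\big[H(h\pm\psi+\tfrac12)-H(h\pm\psi-\tfrac12)\big]
\]
equals $1$ on the cells $2z+(0,1)^d$ belonging to the round and $0$ on all other cells. All
four arguments have absolute value at least $\frac14$. Apply Lemma~\ref{lem:gate} with $\chi_0$
and small $\delta$ to the sum over all rounds, which share the space $V$.
\end{proof}

\begin{lemma}\label{lem:coarse}
There is $C_2$ such that, for $n\ge2$, $Q\ge C_2(\ln n)^{13}$, and $\|f\|_{\Lip}\le1$, some
$F\in\CN\big(C(n+(n/Q)^d),\,CQ^d/\ln Q\big)$ satisfies $\|f-F\|_\infty\le C/n$ and
$\Lip(f-F)\le C$.
\end{lemma}

\begin{proof}
We work on $\R^d$ and pass the error made at each scale to the next one.

\step{1}{One scale.}
Suppose that $g$ and its derivatives up to order two are bounded by $1$. For an integer
$b\ge1$, put
\[
G(x)=b^{-2d}\sum_{z\in\Z^d}c_z\,\Phi(bx-z/b^2),\qquad c_z=b^{-2}\lfloor b^2g(z/b^3)\rfloor .
\]
The function $\tilde g(x)=\int g(\zeta/b)\Phi(bx-\zeta)\,d\zeta$ satisfies
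$\|g-\tilde g\|_{\Lip}\le C/b$, because $\int\Phi=1$. Up to rounding by $b^{-2}$, $G$ is a
Riemann sum of mesh $b^{-2}$ for $\tilde g$. This sum, and the corresponding sum with
$\nabla\Phi$ in place of $\Phi$, have error at most $Cb^{-2}$. Indeed, $\nabla\Phi$ is piecewise
constant, and the mesh cubes meeting its discontinuities have total volume at most $Cb^{-2}$.
The chain rule contributes a factor $b$, so $\|g-G\|_{\Lip}\le C/b$. Sorting $z$ by its class
modulo $2b^2$ and by the value of $c_z$ writes $G$ as a linear combination of at most
$Cb^{2d+2}$ sums of the form \eqref{eq:bumps} with $n=b$.

\step{2}{Induction over the scales.}
Let $J=\lceil\log_2n\rceil$ and $b_j=B(J+1-j)^2$, where the integer $B=B(d)$ is chosen below.
Starting with $f_{-1}=f$, we construct $f_j=f_{j-1}-G_j$ for $0\le j\le J$ such that
\begin{equation}\label{eq:induct}
\max\{2^j\|f_j\|_\infty,\Lip(f_j)\}\le B.
\end{equation}
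If this holds for $j-1$, then $2^j(S_{2^j}f_{j-1})(2^{-j}\,\cdot)$ and its derivatives up to
order two are bounded by $CB$. Step~1 with $b=b_j$, rescaled, gives $G_j$ such that
$r_j=S_{2^j}f_{j-1}-G_j$ satisfies $\max\{2^j\|r_j\|_\infty,\Lip(r_j)\}\le CB/b_j$. Since
$(1-S_{2^j})(1-S_{2^{j-1}})=1-S_{2^j}$, we have
\[
f_j=(1-S_{2^j})\Big(f+\sum_{i<j}r_i\Big)+r_j .
\]
As $\sum_iB/b_i\le2$, the left side of \eqref{eq:induct} is bounded by a constant independent
of $B$. Take $B$ larger than that constant. Then $F=\sum_jG_j$ has the required accuracy.

\step{3}{Count the neurons.}
Put $i=J-j$. The function $G_j$ uses at most $C(i+1)^{4d+4}$ sums at the scale
$b_j2^j\le C(i+1)^22^{-i}n\le Cn$. Apply Lemma~\ref{lem:bumps} with
$\max\{2^{-i/2}Q,\sqrt Q\}$ in place of $Q$, which is allowed if $C_2$ is large. The two total
widths are at most
\[
C\sum_{i=0}^J(i+1)^{6d+4}\big(2^{-i}n+2^{-id/2}(n/Q)^d\big)
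\quad\text{and}\quad
\frac C{\ln Q}\sum_{i=0}^J(i+1)^{4d+4}\big(2^{-id/2}Q^d+Q^{d/2}\big).
\]
These have the claimed orders, since $4d+5\le13d/2$ gives $(J+1)^{4d+5}\le CQ^{d/2}$.
\end{proof}

Lemma~\ref{lem:coarse} needs on the order of $n$ neurons in the first layer. To remove this
requirement, we first bound from below the probability that a random sample has the small
discrepancy obtained in \cite{Mat95}.\footnote{The events defined by suprema below are
complements of projections of Borel sets, hence measurable for the completed measures. We
replace them by Borel subsets of the same measure when needed.}

\begin{lemma}\label{lem:ball}
Let $\lambda_1,\dots,\lambda_R$ be independent with a common law $\mu$ on $\Lambda$. With
probability at least $e^{-CR}$,
\[
\sup_{u\in[0,1]^d}\Big|\frac1R\sum_{r=1}^RH(\lambda_r(u))-\int H(\lambda(u))\,d\mu(\lambda)\Big|
\le CR^{-\frac12-\frac1{2d}}.
\]
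\end{lemma}

\begin{proof}
We use Haussler's packing lemma \cite{Haussler}, in the form of \cite[Lemma~5.14]{Mat99}.
Suppose that a set of binary vectors has at most $Cm^d$ restrictions to any $m\ge1$
coordinates. Then a subset whose members pairwise differ in more than a fraction
$\eta\in(0,1]$ of the coordinates has at most $C'\eta^{-d}$ members. This applies to the
vectors $(H(\lambda_r(u)))_r$ of any finite list in $\Lambda$, since $m$ affine functions on
$\R^d$ have at most $Cm^d$ sign patterns.

Let $n>0$ be real and fix at most $n$ pairs $(\lambda_r,\lambda_r')$. Put
\[
\mathcal V=\big\{\big(H(\lambda_r(u))-H(\lambda_r'(u))\big)_r:u\in[0,1]^d\big\},\qquad
\|\xi\|_{\mathcal V}=\max_{v\in\mathcal V}|\langle\xi,v\rangle|.
\]
For $i\ge0$, the packing lemma gives Euclidean nets of the finite set $\mathcal V$ with radius
$2^{-i}\sqrt n$ and at most $C4^{di}$ points. Link each net point to a nearest point of the
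previous net. Every $v\in\mathcal V$ is then a finite sum $\sum_{i\ge0}v_i$ with
$v_i\in\mathcal W_i$, where $|\mathcal W_i|\le C4^{di}$ and the members of $\mathcal W_i$ have
norm at most $2^{1-i}\sqrt n$. Let $\xi,\xi'$ be independent uniform sign vectors. The maximal
inequality for subgaussian variables gives
\begin{equation}\label{eq:chain}
\E\|\xi\|_{\mathcal V}\le C\sqrt n\sum_{i\ge0}2^{-i}\sqrt{i+1}\le C\sqrt n .
\end{equation}

\step{1}{Partial signs.}
We show that, for $T\ge1$,
\begin{equation}\label{eq:partial}
\PP\big(\|\xi-\xi'\|_{\mathcal V}\le C\sqrt n\,T^{-1/(2d)}\big)\ge e^{-C_3T}.
\end{equation}
Choose $i_0$ with $4^{di_0}\le T<4^{d(i_0+1)}$, and put $\Delta_i=\sqrt n\,2^{-i_0-|i-i_0|/2}$.
For $v\in\mathcal W_i$, let $Z_{i,v}$ be $\langle\xi,v\rangle/\Delta_i$ rounded toward zero.
Then $|Z_{i,v}|\le|\langle\xi,v\rangle/\Delta_i|^q$ for every $q\ge1$. Khintchine's inequality
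with $q=1$ and $q=12d$ gives
\[
\E|Z_{i,v}|\le C2^{3(i_0-i)/2}\quad(i\le i_0),\qquad
\E|Z_{i,v}|\le C2^{-6d(i-i_0)}\quad(i>i_0).
\]
An integer variable with $\E|Z|=m$ has entropy at most
$\ln(1+m)+m\ln(1+1/m)+\min\{1,m\}\le3\sqrt m$. Here the first two terms are the entropy of the
geometric law of mean $m$, and the last accounts for the sign. So the entropy of the family
$Z(\xi)=(Z_{i,v})$ is at most
\[
C\sum_{i\le i_0}4^{di}2^{3(i_0-i)/4}+C\sum_{i>i_0}4^{di}2^{-3d(i-i_0)}\le C_3T.
\]
By Jensen's inequality, $Z(\xi)=Z(\xi')$ with probability at least $e^{-C_3T}$. On this event,
$\|\xi-\xi'\|_{\mathcal V}\le2\sum_i\Delta_i$, which proves \eqref{eq:partial}.

\step{2}{Full signs.}
Put $C'=C_3+1$. We claim that, for a large $B=B(d)$ and all $0<T\le n/(8C')$,
\begin{equation}\label{eq:full}
\PP\big(\|\xi\|_{\mathcal V}\le B\sqrt n\,T^{-1/(2d)}\big)\ge\tfrac12e^{-4C'T}.
\end{equation}
For $T<1$, use \eqref{eq:chain} and Markov's inequality. For $T\ge1$, assume by induction that
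the claim holds for $(3n/4,3T/4)$ and every choice of pairs. Let $I=\{r:\xi_r=\xi_r'\}$. By
Hoeffding's inequality, $\PP(|I|>3n/4)\le e^{-n/8}\le e^{-C'T}$. So the event in
\eqref{eq:partial} holds together with $|I|\le3n/4$ with probability at least
$e^{-C_3T}-e^{-C'T}\ge e^{-C'T}$.

Now $\xi=(\xi-\xi')/2+\xi\mathbf 1_I$, and given $\xi-\xi'$, the signs on $I$ are uniform. Apply
the induction hypothesis to the pairs in $I$. With probability at least
$\frac12e^{-C'T-3C'T}$,
\[
\|\xi\|_{\mathcal V}\le\big(C+(3/4)^{\frac12-\frac1{2d}}B\big)\sqrt n\,T^{-1/(2d)}.
\]
Since $d\ge2$, this proves \eqref{eq:full} if $B$ is large.

\step{3}{Halving.}
Let $n_h=2^hR$ and $h_*=\lceil\log_2R\rceil$. Draw $n_{h_*}\ge R^2$ independent elements from
$\mu$. By symmetrization and \eqref{eq:chain}, their empirical mean has uniform error at most
$C/R$ with probability at least $\frac12$.

For $h=h_*-1,\dots,0$, form $n_h$ consecutive pairs and keep one element of each by a fair
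coin. The empirical mean changes by at most $\|\xi\|_{\mathcal V}/(2n_h)$. Apply
\eqref{eq:full} with $n=n_h$ and $T=2^{-h}R/(8C')$. With conditional probability at least
$\frac12\exp(-2^{-h-1}R)$, the change is at most
$CR^{-\frac12-\frac1{2d}}2^{-h(\frac12-\frac1{2d})}$. These errors are summable in $h$, and all
the events hold with probability at least $2^{-h_*-1}e^{-R}\ge e^{-CR}$. The coins are
independent of the sample, so the $R$ surviving elements have unconditional law
$\mu^{\otimes R}$.
\end{proof}

\begin{lemma}\label{lem:ridge}
Let $m\ge1$ be an integer and $R=m^d$. There is $a_m\in(0,C/m]$ with the following property.
For every $g$ on $[0,1]^d$ with $\|g\|_{\Lip}\le1$, there is a Borel set
$E_g\subseteq\Lambda^R$ with $\mu_0^{\otimes R}(E_g)\ge e^{-C_4R}$ such that each
$(\lambda_r)\in E_g$ satisfies
\[
\sup_{u\in[0,1]^d}\Big|g(u)-a_m\sum_{r=1}^R\big(H(\lambda_r(u))-\tfrac12\big)\Big|\le\frac Cm,
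\]
and no $d+1$ of the $\lambda_r$ have a common zero.
\end{lemma}

\begin{proof}
Extend $g$ to a function supported in $[-1,2]^d$ with $\|g\|_{\Lip}\le C$. Let $G=S_mg$, so
that $\|g-G\|_\infty\le C/m$. Fourier inversion in polar coordinates gives
\[
G(u)=\int_{S^{d-1}}g_\theta(\theta\cdot u)\,d\theta,\qquad
g_\theta(t)=\operatorname{Re}\int_0^\infty s^{d-1}\hat G(s\theta)\,\mathrm e(st)\,ds .
\]
By Plancherel's identity,
\[
\iint|g_\theta'(t)|^2\,dt\,d\theta\le C\int\|\zeta\|_2^{d+1}|\hat G(\zeta)|^2\,d\zeta
\le Cm^{d-1}\|\nabla g\|_2^2\le Cm^{d-1}.
\]
Write $g_\theta$ as the integral of its derivative on $[-2\sqrt d,2\sqrt d]$. On the cube, we
obtain
\[
G(u)=c_0+\int\rho(\lambda)\big(H(\lambda(u))-\tfrac12\big)\,d\mu_0(\lambda),\qquad
\|\rho\|_2\le Cm^{(d-1)/2},
\]
and hence $|c_0|\le\|G\|_\infty+\|\rho\|_2$. Adding $8c_0\mathbf 1_{\{b<-\sqrt d\}}$ to $\rho$,
we may assume that $c_0=0$ and $\|\rho\|_2\le A:=Cm^{(d-1)/2}$. Let $\rho_\pm$ be the positive
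and negative parts of $\rho$, and let $\mu$ be the probability measure with $\mu_0$-density
\[
\varrho(\lambda)=\frac{\rho_+(\lambda)+\rho_-(-\lambda)}A+1-\frac{\|\rho\|_1}A .
\]
Then $\|\varrho\|_2\le3$. By the symmetry $\lambda\mapsto-\lambda$, we have
$G(u)=A\int(H(\lambda(u))-\frac12)\,d\mu(\lambda)$.

Put $a_m=A/R$. Since $AR^{-\frac12-\frac1{2d}}\le C/m$, Lemma~\ref{lem:ball} gives a set $E_g$
with the required accuracy and $\mu^{\otimes R}(E_g)\ge e^{-CR}$. The condition on common zeros
removes a null set. Finally, $\mu^{\otimes R}(E_g)\le3^R\mu_0^{\otimes R}(E_g)^{1/2}$ by
Cauchy--Schwarz.
\end{proof}

A \emph{block system} in $I_k^2$ is a family of nonempty rectangles $X_j\times Y_j$, each marked
with an element of $\Lambda$, such that the sets $X_j$ are pairwise disjoint and so are the
sets $Y_j$. These sets need not be intervals. A block system will cost four neurons in the
second layer.

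\begin{lemma}\label{lem:blocks}
Let $k\ge2$, and let $E_s\subseteq\Lambda^R$, $s\in I_k^2$, be Borel sets with
$\mu_0^{\otimes R}(E_s)\ge e^{-C_4R}$. There are at most $CRk/\ln k$ block systems such that,
for every $s$, the marks of the rectangles containing $s$ form, in some order, an element of
$E_s$.
\end{lemma}

\begin{proof}
The single entries of a cyclic diagonal $\{s:s_2-s_1\equiv l\pmod k\}$ form a block system.
Thus $k$ systems can give every entry one arbitrary mark. This proves the lemma for bounded
$k$, so we assume that $k$ is large and put $t=\lfloor k^{1/6}\rfloor$.

\step{1}{Select from a random table.}
Fix one set $E=E_s$. A \emph{table} is an array $(\lambda_{r,i})_{1\le r\le R,\,i\ge1}$ of
independent samples from $\mu_0$. We choose indices $K_1,\dots,K_R$ in turn. Let $p_r$ be the
measure of the section of $E$ whose first coordinates are
$\lambda_{1,K_1},\dots,\lambda_{r,K_r}$. Thus $p_0\ge e^{-C_4R}$ and $p_R\in\{0,1\}$.

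Suppose that $p_{r-1}>0$, and let $Y_i$ be the value that $p_r/p_{r-1}$ would take if $K_r=i$.
Given the earlier choices, the $Y_i$ are independent and identically distributed with mean $1$.
Let $\Xi_r$ be the least positive integer such that $\Xi_rY_i\ge i$ for some $i$, and let $K_r$
be the least such $i$. Conditionally on the earlier choices, for $j\ge1$,
\[
\PP(\Xi_r>j)\le\exp\Big(-\sum_{i\ge1}\PP(jY_1\ge i)\Big)
=\exp(-\E\lfloor jY_1\rfloor)\le e^{1-j}.
\]
Hence $\E\Xi_r<e$ and $\E\ln\Xi_r\le1$. Also $1\le K_r\le\Xi_rp_r/p_{r-1}$. So almost surely
$p_R=1$, the selected tuple lies in $E$, and $\sum_r\ln K_r\le C_4R+\sum_r\ln\Xi_r$. By Markov's
inequality, with probability at least $\frac12$,
\begin{equation}\label{eq:address}
\sum_{r=1}^R\ln K_r\le(C_4+2)R .
\end{equation}
Given a sequence of independent tables, use the first one for which \eqref{eq:address} holds.
Its number $\tau$ satisfies $\PP(\tau>j)\le2^{-j}$ and $\E\ln\tau\le1$. We call $(r,\tau,K_r)$
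the \emph{address} of the $r$-th mark.

\step{2}{Define a short list of patterns.}
A \emph{pattern} is a set $\{l_0<\dots<l_w\}\subseteq I_t$ with $w\ge0$ and
$\prod_{i=1}^w2(l_i-l_{i-1})\le t$. The number of patterns is at most
\[
t\cdot t^2\sum_{w\ge0}\Big(\sum_{j\ge1}(2j)^{-2}\Big)^w\le2t^3 .
\]
Split a nonempty $S\subseteq I_t$ greedily into patterns, from left to right. For each piece
but the last, the product of its doubled gaps and the following doubled gap exceeds $t$. All
the gaps sum to at most $t$. By concavity of the logarithm, and since $x\ln(2et/x)$ increases on
$(0,2t]$, the number of pieces is at most
\begin{equation}\label{eq:parse}
1+\frac{|S|\ln(2et/|S|)}{\ln t}\le\frac{2|S|\ln(2et/|S|)}{\ln t}
\le\frac{4}{\ln t}\Big(|S|\ln b+\frac t{b^2}\Big)\qquad\text{for every }b\ge1 .
\end{equation}
The last inequality is $x\ln(eA/x)\le A$ with $x=|S|$ and $A=2t/b^2$.

\step{3}{Share the marks.}
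Divide the columns into $\lceil k/t\rceil$ groups of at most $t$ consecutive columns. Give each
group its own independent sequence of tables. Every entry $s$ selects a tuple in $E_s$ from the
tables of its group, as in Step~1.

Fix a row and a group. For each address $(r,\tau,i)$ with $\tau,i\le t$, let $S\subseteq I_t$ be
the set of positions within the group whose entries in this row select that address. Split $S$
into patterns $P$, and assign the labels $(r,\tau,i,P)$ to this row and group. There are at
most $2Rt^5$ possible labels. By \eqref{eq:address} and \eqref{eq:parse} with $b=\tau i$, the
expected number assigned is at most
\[
\frac4{\ln t}\Big(t(C_4+3)R+Rt\sum_{\tau,i\ge1}(\tau i)^{-2}\Big)\le\frac{CRt}{\ln t}.
\]
Lemma~\ref{lem:rounds} gives a partition into $J$ rounds with
$\E J\le CRk/\ln t+2Rt^5\ln k\le CRk/\ln k$. The probability that some entry has $\tau>t$ is at
most $k^22^{-t}<\frac12$. Fix an outcome with $J\le2\E J$ and $\tau\le t$ for all entries.

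Each round is a block system. For each group that occurs in it, take the rows paired with that
group times the columns of its pattern, and mark this rectangle with the table element at its
address. The marks not yet delivered have $K_r>t$. By \eqref{eq:address}, each entry has at most
$\lfloor(C_4+2)R/\ln t\rfloor$ of them. Cyclic diagonals deliver these with at most $CRk/\ln k$
further systems.
\end{proof}

\begin{lemma}\label{lem:fine}
Let $k\ge2$ and $m\ge1$ be integers. If $\|g\|_\infty\le1/k$ and $\Lip(g)\le1$, then some
$F\in\CN(Ck,\,Cm^dk^{d-1}/\ln k)$ satisfies $\|g-F\|_\infty\le C/(km)$.
\end{lemma}

\begin{proof}
We use Lemma~\ref{lem:gate} with $\chi_1$ and $A=0$.

\step{1}{Localize.}
Let $D=8d^2$, and let $\eta$ be the tensor-product hat of half-width $1/D$ at the center of $U$.
It is supported in $U$, and its translates by $D^{-1}\Z^d$ sum to $1$. Sort these translates
into $(2D)^d$ classes modulo $2\Z^d$. It suffices to approximate, for one $w\in(-2,0]^d$ and
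$y=kx-w$, the function
\[
g(x)\sum_{s\in I_k^d}\eta(y-2s)=\frac1{ck}\sum_{s\in I_k^d}g_s(y-2s),\qquad
g_s(u)=ck\,\eta(u)\,g\Big(\frac{u+2s+w}k\Big).
\]
For small $c$, we have $\|g_s\|_{\Lip}\le1$. Also $g_s=\chi_1g_s$.

Partition $I_k^d$ into the $k^{d-2}$ sets $\{s:s_i\equiv s_2+o_i\pmod k\text{ for }i\ge3\}$,
where $o_3,\dots,o_d\in I_k$. Each set is a copy of $I_k^2$ through $(s_1,s_2)$. On each of
them, apply Lemma~\ref{lem:blocks} to the sets $E_{g_s}$ of Lemma~\ref{lem:ridge}. This gives at
most $Cm^dk^{d-1}/\ln k$ block systems in total.

\step{2}{Implement a block system.}
Number its rectangles by $j=1,2,\dots$; there are at most $k$. Regarded as subsets of $I_k^d$,
they have disjoint projections on every coordinate axis. Put $\pi_i(s_i)=j$ if $s_i$ lies in
the $i$-th projection of rectangle $j$. Otherwise put $\pi_1(s_1)=-1$, and $\pi_i(s_i)=0$ for
$i\ge2$. Then $s$ lies in some rectangle exactly when the integers
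\[
z_2=\pi_1(s_1)-\pi_2(s_2),\qquad z_i=\big((s_i-o_i)\bmod k\big)-s_2\quad(i\ge3)
\]
all vanish. As $|z_i|\le k+1$, this is equivalent to the vanishing of
$z=\sum_{i\ge2}(k+2)^{i-2}z_i$. The number $z$ is a sum of functions of the single variables
$s_i$. Assign these values to the intervals $(2s_i,2s_i+1)$, and a sufficiently large integer
to all other unit intervals. This gives an admissible integer-valued $z(y)$ that vanishes
exactly on the cells $2s+(0,1)^d$ of the rectangles.

Let $\theta_j\cdot u-b_j$ be the mark of rectangle $j$. Put
$h_i(y_i)=\theta_{j,i}(y_i-2s_i)-b_j/d$ on $(2s_i,2s_i+1)$ if $\pi_i(s_i)=j\ge1$, and $h_i=0$
elsewhere. Then $h=\sum_ih_i$ is admissible and $|h|\le3d$. Therefore
\begin{equation}\label{eq:block}
H(h+4dz)-H(z-\tfrac12)
\end{equation}
equals $H(\theta_j\cdot(y-2s)-b_j)$ on the cells of rectangle $j$. It vanishes on the cells
outside the rectangles, where both arguments have absolute value at least $\frac12$.

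\step{3}{Sum the systems.}
The indicator of $2\Z^d+(0,1)^d$ is, on every cell, given by
$H(\frac12-\sum_i\mathbf 1_{\{\lfloor y_i\rfloor\text{ odd}\}})$. Add the functions
\eqref{eq:block}, subtract $m^d/2$ times this indicator, and multiply by $a_m\chi_1$. On
$2s+(0,1)^d$, with $u=y-2s$, the result is
\[
\chi_1(u)\,a_m\sum_r\big(H(\lambda_{s,r}(u))-\tfrac12\big),\qquad(\lambda_{s,r})_r\in E_{g_s},
\]
which is within $C/m$ of $\chi_1g_s=g_s$. Elsewhere it is zero.

Replace each term by its quotient from Lemma~\ref{lem:gate}. For small $\delta$, this changes
only the terms with $|\lambda_{s,r}(u)|\le\delta\|\chi_1\|_\infty$. By compactness and the
condition on common zeros, there are at most $d$ such terms at any point when $\delta$ is small
enough. The additional error is at most $da_m\|\chi_1\|_\infty\le C/m$. Divide by $ck$.
\end{proof}

\section{Main Results}\label{sec:main}

We first prove the upper bound in the uniform norm, then a lower bound in $L^1$, and finally
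combine the two.

\subsection{Quantitative Achievable Approximation Rate}

\begin{theorem}\label{thm:up}
Let $d\ge2$, $N_1\ge d$, and $N_2\ge\max\{2,(\ln N_1)^{13d}\}$. For every $f\in C([0,1]^d)$,
there exists $\phi\in\NN(N_1,N_2)$ such that
\[
\|f-\phi\|_{L^\infty([0,1]^d)}\le
C\,\omega_f\Big(\big(N_1N_2\ln\min\{N_1,N_2\}\big)^{-1/d}\Big),
\]
where $C$ depends only on $d$.
\end{theorem}

\begin{proof}
Put $n=(N_1N_2\ln\min\{N_1,N_2\})^{1/d}$.

\step{1}{Reduce to Lipschitz functions.}
We may assume that $f$ is not constant. Let $\omega=\omega_f(1/n)$. Since
$\omega_f(t)\le(1+nt)\omega$, the function
$x\mapsto\min_{x'\in[0,1]^d}\{f(x')+n\omega\|x-x'\|_2\}$ is within $\omega$ of $f$, and it is
$n\omega$-Lipschitz. After subtracting a constant and rescaling, it suffices to obtain the
error $C/n$ when $\|f\|_{\Lip}\le1$. An approximant in $\CN(N_1,N_2)$ is enough.

\step{2}{The case of a bounded width.}
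Let $\gamma=\gamma(d)\in(0,1)$ be a small constant, chosen at the end. If $N_2$ is below any
fixed constant, then $N_1$ and $n$ are bounded, and $\phi=0$ suffices. So we may assume that
$N_2$ is large in terms of $d$ and $\gamma$.

If $N_1<4\gamma^{-2}$, let the first layer copy the coordinates $x_i=\sigma(x_i)$. Apply
Lemma~\ref{lem:ridge} with $m=\lfloor(N_2/2)^{1/d}\rfloor$, and replace each $H(\lambda_r)$ by
$(\sigma(\lambda_r+\delta)-\sigma(\lambda_r))/\delta$. For small $\delta$, at most $d$ terms
change at any point. The error is at most $C/m\le C/n$.

\step{3}{The coarse scales.}
Now let $N_1\ge4\gamma^{-2}$. In the rest of the proof, $C$ does not depend on $\gamma$. Put
\[
k=\lfloor\gamma\min\{N_1,n\}\rfloor\ge2,\qquad Q=(\gamma N_2\ln N_2)^{1/d}.
\]
Since $N_2$ is large, $Q\ge C_2N_2^{1/d}\ge C_2(\ln k)^{13}$. Moreover,
\[
k\le\gamma N_1,\qquad (k/Q)^d\le\gamma^{d-1}N_1\le\gamma N_1,\qquad Q^d/\ln Q\le d\gamma N_2 .
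\]
Lemma~\ref{lem:coarse}, with $k$ in place of $n$, gives $F_1\in\CN(C\gamma N_1,C\gamma N_2)$
with $\|f-F_1\|_\infty\le C/k$ and $\Lip(f-F_1)\le C$. If $n\le N_1$, then $k\ge\gamma n/2$, and
$F_1$ has error at most $C/(\gamma n)$.

\step{4}{The fine scales.}
If $n>N_1$, then $k\ge\gamma N_1/2\ge\sqrt{N_1}$. For $m=\lfloor\gamma n/k\rfloor\ge1$,
\[
\frac{m^dk^{d-1}}{\ln k}\le\frac{\gamma^dN_1N_2\ln N_1}{k\ln k}\le4\gamma^{d-1}N_2\le4\gamma N_2 .
\]
Apply Lemma~\ref{lem:fine} to a constant multiple of $f-F_1$. It gives
$F_2\in\CN(C\gamma N_1,C\gamma N_2)$ with $\|f-F_1-F_2\|_\infty\le C/(km)\le2C/(\gamma n)$.

In both cases, the total widths are at most $C\gamma N_1$ and $C\gamma N_2$. Choose $\gamma$
with $C\gamma\le1$.
\end{proof}

\subsection{Unachievable Approximation Rate}

The argument below is the usual one \cite{BHLM,Siegel23}. We count the first layer separately,
because a bound containing the logarithm of the number of weights would not match
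Theorem~\ref{thm:up} when $N_1$ is much larger than $N_2$.

\begin{theorem}\label{thm:low}
Let $L\ge2$, $W=\sum_{l=1}^{L-1}N_lN_{l+1}$, and $N_*=\max\{2,N_2,\dots,N_L\}$. Then
\[
\Err_1(N_1,\dots,N_L)\ge c\,(W\ln N_*+N_1\ln N_1)^{-\alpha/d},
\]
where $c$ depends only on $d$ and $L$.
\end{theorem}

\begin{proof}
Constants may now depend on $L$. Put $\Gamma=W\ln N_*+N_1\ln N_1$. The number $P$ of parameters
satisfies $W\le P\le CW$.

\step{1}{Count the sign patterns.}
We use the following form of Warren's bound \cite[Lemma~17]{BHLM}. If $q_1,\dots,q_m$ are
polynomials of degree at most $D$ in $P\le m$ variables, then $(H(q_i))_i$ takes at most
$2(2emD/P)^P$ values.

Fix $M\ge P$ input points. Each first-layer neuron has at most $CM^d$ activation patterns on
them. Given the patterns of the preceding layers, the preactivations of any later layer,
including the output, are at most $MN_*$ polynomials of degree at most $L+1$ in the parameters.
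So the number $\Sigma$ of output sign patterns satisfies
\begin{equation}\label{eq:count}
\ln\Sigma\le C\big(N_1\ln M+P\ln(MN_*/P)\big)\le C\Gamma+CP\ln(M/P)\le C\Gamma+M/16 .
\end{equation}
Here we used $N_1\ln M\le N_1\ln N_1+P+P\ln(M/P)$.

\step{2}{Construct hard functions.}
Divide $[0,1]^d$ into $M=n^d\ge P$ equal cubes $Q_z$, $z\in I_n^d$. For
$\epsilon\in\{-1,1\}^M$, let
$f_\epsilon(x)=\frac12\epsilon_z\operatorname{dist}(x,\partial Q_z)^\alpha$ on $Q_z$. Then
$f_\epsilon\in\mathcal H^\alpha$, and $|f_\epsilon((z+v)/n)|\ge n^{-\alpha}/8$ for
$v\in[\frac14,\frac34]^d$.

Suppose that each $f_\epsilon$ is within $2^{-d-6}n^{-\alpha}$ of a network $\phi_\epsilon$ in
$L^1$. For uniformly random $\epsilon$, $z$, and $v$, the probability that
$H(\phi_\epsilon)\ne H(f_\epsilon)$ at $(z+v)/n$ is at most $\frac18$. Fix $v$ for which this
bound still holds. At least half of the vectors $\epsilon$ are then within Hamming distance
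$M/4$ of an output pattern. A Hamming ball of this radius has at most $2^Me^{-M/8}$ points, so
$\Sigma\ge\frac12e^{M/8}$. By \eqref{eq:count}, $M\le C\Gamma$. Taking
$n=\lceil(C'\Gamma)^{1/d}\rceil$ with $C'$ large gives a contradiction and proves the theorem.
\end{proof}

\subsection{Approximation Efficiency of Different Architectures}

\begin{corollary}\label{cor:exact}
Let $d\ge2$, $\alpha\in(0,1]$, $p\in[1,\infty]$, and $\varepsilon\in(0,1]$. The following hold
with constants depending only on $d$, $\varepsilon$, and $L$.
\begin{enumerate}
\item[(1)] If $N_2\ge2$ and $\max\{d,N_2^\varepsilon\}\le N_1\le\exp(N_2^{1/(13d)})$, then
\[
\Err_p(N_1,N_2)\asymp(N_1N_2\ln N_2)^{-\alpha/d}.
\]
\item[(2)] If $L\ge2$, $W=\sum_{l<L}N_lN_{l+1}$, and $N_l\ge\max\{d,W^\varepsilon\}$ for all
$l$, then
\[
\Err_p(N_1,\dots,N_L)\asymp(W\ln W)^{-\alpha/d}.
\]
\end{enumerate}
\end{corollary}

\begin{proof}
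We have $\Err_1\le\Err_p\le\Err_\infty$. In (1),
$\ln\min\{N_1,N_2\}\ge\varepsilon\ln N_2$ and $N_1\ln N_1\le N_1N_2$, so
Theorems~\ref{thm:up} and \ref{thm:low} match.

In (2), the lower bound is Theorem~\ref{thm:low}. For the upper bound we may assume that $W$ is
large. Choose $l$ with $N_lN_{l+1}\ge W/L$ and apply Theorem~\ref{thm:up} to these two layers.
The earlier layers copy $x$. The later layers copy the output through
$t=\sigma(t)-\sigma(-t)$.
\end{proof}

Table~\ref{tab} lists four examples. Its first row is the architecture of \eqref{eq:source}.
The depth in its second row is minimal: one hidden layer of width $N$ is contained in
$\NN(N,2)$, so its error is at least $c(N\ln N)^{-\alpha/d}$ by Theorem~\ref{thm:low}. The last
row shows that the number of weights alone does not determine the order.

\begin{table}[ht]
\centering
\caption{Exact orders as $N\to\infty$, for $d\ge2$, $1\le p\le\infty$, and fixed $\beta>0$.}
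\label{tab}
\medskip
\begin{tabular}{lll}
\toprule
widths & order of $\Err_p$ & in terms of $W$\\
\midrule
$[2d\lfloor N^{2/d}\rfloor,\,2N+2,\,2N+3]$ & $(N^2\ln N)^{-\alpha/d}$ & $(W\ln W)^{-\alpha/d}$\\
$[N,\,N]$ & $(N^2\ln N)^{-\alpha/d}$ & $(W\ln W)^{-\alpha/d}$\\
$[\lceil N^\beta\rceil,\,N]$ & $(N^{1+\beta}\ln N)^{-\alpha/d}$ & $(W\ln W)^{-\alpha/d}$\\
$[N,\,\lceil(\ln N)^{13d}\rceil]$ & $(N(\ln N)^{13d}\ln\ln N)^{-\alpha/d}$
& $(W\ln\ln W)^{-\alpha/d}$\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusions}\label{sec:con}

In every dimension $d\ge2$, two hidden layers of widths $N_1$ and $N_2$ approximate H\"older
continuous functions at the exact order $(N_1N_2\ln N_2)^{-\alpha/d}$ in all $L^p$ norms. The
first width may range from an arbitrarily small power of $N_2$ to a stretched exponential of
$N_2$.

Two extreme ranges are not settled here. When $N_1=N_2^{o(1)}$, our upper and lower bounds both
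hold but differ by the factor $(\ln N_2/\ln N_1)^{\alpha/d}$. When $N_2<(\ln N_1)^{13d}$,
Theorem~\ref{thm:up} does not apply. In addition, our constants are not explicit in $d$, unlike
those of \cite{SYZ19,SYZ22}, and we do not bound the parameters, unlike \cite{Nagler}.

\end{document}
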